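# Helly theorems for Simultaneous Unitary Similarity and Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(A_l,B_l)$, $l=1,\dots,p$, be pairs of $n\times n$ complex matrices, $n\ge2$. They are simultaneously unitarily similar (S.U.S) if one unitary $U$ satisfies $UA_lU^*=B_l$ for all $l$. We determine how many pairs must be examined at a time to decide this.

For exact data the number is $n+1$. For approximate data it is $2n-1$. If every $2n-1$ or fewer pairs can be matched within $\varepsilon$ in operator norm, then all pairs can be matched within $3(2n+1)^2\varepsilon$. With $2n-2$ pairs, no bound of the form $C(n)\varepsilon$ holds. Our bound does not depend on $p$, on the norms of the matrices or on any eigen-gap. For Simultaneous Unitary Equivalence (S.U.Eq) of $m\times n$ matrices, the number for approximate data is exactly $m+n$.

## 1 Introduction

The S.U.S problem asks for a unitary $U$ with $UA_lU^*=B_l$ for all $l$. The S.U.Eq problem asks for unitary $U,V$ with $UA_lV^*=B_l$, where the matrices are rectangular. Both can be decided by comparing traces of words [1], or by repeatedly refining a block structure, as in the work of Radjavi [2] and of Harikrishna, Rao and Ramakrishnan [3].

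One of the examples in [3] has two pairs, each unitarily similar, which are not S.U.S. This raises a question. *If a collection is not S.U.S, how many of its pairs may be needed to see this, and does the answer change when equality is tested only up to a tolerance?* For quantum states, this asks how many source and destination states must be compared at once to know that a single evolution serves for all of them.

Taking a basis of the span of the $A_l$ gives the bound $n^2+1$. Bounds of this kind, and Helly properties of cosets, were studied for general groups by Domokos and Szabó [4, 5]. Polyanskii [6] found the Helly number for having a common eigenvector. The work closest to the exact question is that of Laffey [7] and of Blumenthal and First [8], by which an irredundant generating set of the full matrix algebra has at most $2n-1$ elements. For approximate data, general sparsification of quadratic forms [9] retains $O(n^2)$ pairs, since $U$ has $n^2$ entries.

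We show that, for $n\ge2$, the exact answer is $n+1$ and the answer with a linear error bound is $2n-1$. The second result is the main one. The blocks of [3] change discontinuously with the data, so we replace them by vectors that depend linearly on the matrices and on an auxiliary point. We then maximize a volume over the subcollection and the point *together*. This selects at most $2n-2$ matrices which control all the others, much as the paths of the $U$-induced graph do in [3].

Section 2 proves the upper bounds and the sharpness of $n+1$. Section 3 shows how to find a controlling subcollection. Section 4 proves that $2n-1$ and $m+n$ cannot be lowered.

Some ingredients are known. As we recall it, [7] also contains the bound $n$ for Hermitian generators of the full matrix algebra. We have not been able to check this, and we claim no novelty for Lemma 1. The cycle example in Theorem 1 is of the kind used by Chien and Waldron [10]. Selection by maximal volume goes back to Auerbach (see [11]), and the division step in Lemma 3 resembles known inequalities for products of polynomials [12]. To our knowledge, Lemma 3 and the sharp numbers for approximate data are new.

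## 2 Helly theorems for the S.U.S and S.U.Eq problems

We use the Euclidean norm for vectors and the operator norm for matrices. The matrix units are $E_{ij}$. A maximum over an empty set is $0$.

**Definition 1:** For $S\subseteq\{1,\dots,p\}$, put
$$\operatorname{err}(S)=\min_{U\text{ unitary}}\ \max_{l\in S}\|UA_lU^*-B_l\|,$$
$$\operatorname{err}_k=\max_{|S|\le k}\operatorname{err}(S),\qquad \operatorname{err}=\operatorname{err}(\{1,\dots,p\}).$$
For S.U.Eq, use $\|UA_lV^*-B_l\|$ and minimize over both unitaries.

**Definition 2:** Fix the size of the matrices. The *Helly number* is the least $k$ such that $\operatorname{err}_k=0$ implies $\operatorname{err}=0$ for all finite collections. The *stable Helly number* is the least $k$ such that $\operatorname{err}\le C\operatorname{err}_k$ for all finite collections, with $C$ depending only on the size.

### 2.1 The simplest case, diagonal $U$ and spanning forests

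Suppose that $U$ must be diagonal and each $A_l$ has one non-zero entry. The matrices are then weighted edges of a graph on $n$ vertices. Take a spanning forest of maximum weight. The ends of any other edge are joined by a forest path whose edges are at least as heavy. Hence a diagonal $U$ that moves each forest matrix by at most $\eta$ moves every matrix by at most $(n-1)\eta$.

### 2.2 Flow of the proofs

In the general case we seek a small set $S$ that plays the role of the forest: whatever commutes, or nearly commutes, with the $A_k$ for $k\in S$ does so with every $A_l$. A solution for $S$ then acts on $A_l$ in the same, or nearly the same, way as a solution for $S\cup\{l\}$. Lemma 1 gives such a set for exact data and Lemma 3 for approximate data.

### 2.3 The exact problem

The *commutant* of a family of operators is the set of operators commuting with all its members. Let $T$ be a Hermitian family. A *$T$-map* between two invariant subspaces is a linear map intertwining every member of $T$. The subspaces are *$T$-isomorphic* if there is an invertible $T$-map between them.

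We use three standard consequences of complete reducibility and Schur's lemma, for Hermitian families $T\subseteq F$.

1. The invariant subspaces of $F$ are the ranges of the orthogonal projections in its commutant. The commutant is commutative exactly when no irreducible type is repeated.
2. $T$ and $F$ have the same commutant exactly when representatives of the irreducible types of $F$ remain irreducible and pairwise non-isomorphic for $T$.
3. Suppose two $F$-invariant subspaces are $T$-irreducible and $T$-isomorphic, but not $F$-isomorphic. Then adding one suitable member of $F$ to $T$ makes them non-isomorphic, because the $T$-map between them is unique up to a scalar.

**Lemma 1:** A finite Hermitian family $F$ on a space of dimension $n\ge1$ has a subfamily of at most $n$ members with the same commutant. If $F$ has a common eigenvector, or its commutant is not commutative, then $n-1$ members suffice.

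**Proof:** We use induction on $n$. For $n=1$, take the empty subfamily. Let $n\ge2$.

*Suppose $F$ is reducible.* Let $W_1,\dots,W_r$ represent its irreducible types, with dimensions $d_1\le\dots\le d_r<n$. Starting from $T=\emptyset$, we make $W_1,\dots,W_j$ irreducible and pairwise non-isomorphic for $T$, for $j=1,\dots,r$ in turn.

If $W_j$ is $T$-isomorphic to an earlier $W_i$, then it is $T$-irreducible and $i$ is unique. We add one member by fact 3. Otherwise we add at most $d_j$ members, by induction, to make $W_j$ irreducible. Adding members preserves irreducibility and non-isomorphism.

Thus $|T|\le\sum d_j\le n$. If there is a common eigenvector, then $d_1=1$ and the first step costs nothing. If the commutant is not commutative, then $\sum d_j\le n-1$.

*Suppose $F$ is irreducible.* Only the first assertion applies. Passing to a subfamily, assume that no proper subfamily is irreducible. We must show $|F|\le n$.

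Choose $C\in F$ and a non-zero subspace $W$ invariant under $G=F\setminus\{C\}$, with $d=\dim W$ least among all such choices. Then $d<n$. Let $T\subseteq G$ be a smallest subfamily with the same commutant as $G$ on $W^\perp$, and put $R=G\setminus T$. By induction, $|T|\le n-d$. It suffices to prove $|T|+|R|\le n-1$.

*Case 1: there is a non-zero $T$-map $W\to W^\perp$.* Its image is $T$-invariant, hence $G$-invariant. By minimality of $d$, the image has dimension $d$ and is irreducible. So $W$ is $T$-isomorphic to an irreducible subspace of $W^\perp$.

By facts 2 and 3, adding at most one member to $T$ gives the commutant of $G$ on the whole space. Minimality of $F$ forces $|R|\le1$. This suffices if $d\ge2$. If $d=1$, then $G$ has a common eigenvector in $W^\perp$, so $|T|\le n-2$, which again suffices.

*Case 2: there is no such map.* For each $A\in R$, minimality of $F$ gives a Hermitian $X_A$ that commutes with every other member of $F$, but not with $A$. Since $X_A$ commutes with $T$, it has the form $Q_A\oplus Q'_A$ on $W\oplus W^\perp$. By the choice of $T$, the operator $Q'_A$ commutes with all of $G$ on $W^\perp$.

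Consequently, for $A,A'\in R$, the operators $A|_W$ and $Q_{A'}$ commute exactly when $A\ne A'$. Deleting any member of the family $(Q_A)_{A\in R}$ therefore enlarges its commutant. By induction, $|R|\le d$.

If the commutant of $G$ on $W^\perp$ is not commutative, then $|T|\le n-d-1$ and we are done. Otherwise the $Q'_A$ have a common eigenbasis. The block $C':W^\perp\to W$ of $C$ is non-zero because $F$ is irreducible, and $Q_AC'=C'Q'_A$. Some vector $u$ of the eigenbasis has $C'u\ne0$, and $C'u$ is a common eigenvector of the $Q_A$. Induction now gives $|R|\le d-1$. ∎

**Theorem 1:** For $n\ge2$, the Helly number of the S.U.S problem is $n+1$. The lower bound holds already for rank-one orthogonal projections.

**Proof:** Suppose a collection is not S.U.S. Replace each pair by the two Hermitian pairs formed by its real and imaginary parts, $(A+A^*)/2$ and $(A-A^*)/2i$. Take a minimal subcollection of these that is not S.U.S, and call it $(A_l,B_l)_{l=1}^q$.

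Let $U_l$ match all these pairs except the $l$-th. For $l<q$, the matrix $U_q^*U_l$ commutes with every $A_k$ with $k\ne l,q$. It does not commute with $A_l$, since otherwise $U_l$ would match all $q$ pairs. So deleting any of $A_1,\dots,A_{q-1}$ enlarges their commutant. Lemma 1 gives $q\le n+1$, and these pairs come from at most $n+1$ original pairs.

For the lower bound, let $H$ be the Hermitian matrix of order $n+1$ with $H_{l,l+1}=1$ for $l\le n$ and $H_{n+1,1}=i$. Its only other non-zero entries are the conjugates of these. Its least eigenvalue is some $-\lambda<0$. Then $I+H/\lambda$ is positive semidefinite and singular, so it is the Gram matrix of unit vectors $u_1,\dots,u_{n+1}\in\mathbb C^n$.

Put $A_l=u_lu_l^*$ and $B_l=\overline{A_l}$. The trace of $A_1\cdots A_{n+1}$ is non-zero and purely imaginary, and the trace of $B_1\cdots B_{n+1}$ is its conjugate. Hence the collection is not S.U.S.

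If one index is deleted, the remaining non-zero inner products form a path. We can then multiply the $\bar u_l$ by phases so that their Gram matrix equals that of the $u_l$. A unitary therefore matches the remaining pairs. ∎

In particular, trace criteria for S.U.S need only words involving at most $n+1$ of the matrices and their adjoints.

### 2.4 The approximate problem

For a polynomial $g$ in one variable, let
$$M(g)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|g(e^{i\theta})|\,d\theta\Big)$$
be its Mahler measure, with $M(0)=0$.

**Lemma 2:** Let $g(t)=g_0+g_1t+g_2t^2$, and let $h$ be a polynomial with $h(0)=1$. If the root mean square of $|gh|$ on the unit circle is at most $L$, then $|g_0|\le L$, $|g_1|\le2L$ and $|g_2|\le L$.

**Proof:** Jensen's formula gives $M\big(c\prod(t-t_i)\big)=|c|\prod\max(1,|t_i|)$. Hence $M(h)\ge|h(0)|=1$, and $|g_0|$, $|g_1|/2$, $|g_2|$ are all at most $M(g)$. By concavity of the logarithm, $M(g)\le M(g)M(h)=M(gh)\le L$. ∎

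The next lemma supplies the substitute for the spanning forest.

**Lemma 3:** Let $A_1,\dots,A_p$ be $m\times n$ complex matrices, and put $K=\frac e2(m+n+1)^2$.

1. There is a set $S$ with $|S|\le m+n-1$ such that, for every $l$ and all square matrices $X,Y$ of orders $m,n$,
$$\|XA_l-A_lY\|\le K\max_{k\in S}\|XA_k-A_kY\|.$$
2. If $m=n$, there is a set $S$ with $|S|\le2n-2$ for which the same inequality holds whenever $X=Y$.

**Proof:** In part 2, adjoin $A_0=I$ and call an index set *admissible* if it contains $0$. In part 1, every index set is admissible.

*Choosing $S$.* For $z=(x,y)\in\mathbb C^m\oplus\mathbb C^n$, put
$$v_l(z)=(A_ly,\ A_l^Tx)\in\mathbb C^m\oplus\mathbb C^n.$$
For $z\ne0$, these vectors all lie in the hyperplane $\{(a,b):x^Ta=b^Ty\}$. Let $D$ be the largest dimension of their span as $z$ varies. Then $D\le m+n-1$. If $D=0$, all the matrices vanish, so assume $D\ge1$.

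For admissible $J$ with $|J|=D$, put
$$F_J(z)=\bigwedge_{k\in J}v_k(z).$$
This is a vector-valued homogeneous polynomial of degree $D$. Some $F_J$ is non-zero. In part 2, this is because $v_0(z)\ne0$ for $z\neq 0$, so $v_0(z)$ extends to a basis of the span.

Choose $J$ and a unit vector $z_0$ that jointly maximize $\|F_J(z_0)\|$, and call the maximum $\mu$. Then
$$\|F_{J'}(z)\|\le\mu\|z\|^D\quad\text{for all }z\text{ and all admissible }J'\text{ of size }D.\tag{1}$$
Set $S=J\setminus\{0\}$. It has the required size and does not depend on $X,Y$.

*A relation among the residuals.* Fix $X,Y$ and put
$$\Delta_l=XA_l-A_lY,\qquad q_l(z)=x^T\Delta_ly,\qquad\eta=\max_{k\in S}\|\Delta_k\|.$$
We have $\max_{\|z\|=1}|q_l(z)|=\|\Delta_l\|/2$. In part 2, $q_0=0$. For fixed $z$, the single linear functional
$$(a,b)\mapsto x^TXa-b^TYy$$
takes $v_l(z)$ to $q_l(z)$ for every $l$.

The claim is clear for $l\in J$, so fix $l\notin J$. Wherever $F_J(z)\ne0$, maximality of $D$ and Cramer's rule give
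$$v_l(z)=\sum_{k\in J}c_kv_k(z),\qquad |c_k|\,\|F_J(z)\|=\|F_{J-k+l}(z)\|,$$
where $J-k+l$ denotes $J$ with $k$ replaced by $l$. Applying the functional gives $q_l(z)=\sum_{k\in S}c_kq_k(z)$. Hence
$$|q_l(z)|\,\|F_J(z)\|\le\frac\eta2\|z\|^2\sum_{k\in S}\|F_{J-k+l}(z)\|.\tag{2}$$
This also holds where $F_J(z)=0$. All the sets on the right are admissible.

Let $\phi(z)=F_J(z_0)^*F_J(z)/\mu^2$. This scalar polynomial satisfies $\phi(z_0)=1$ and $|\phi(z)|\le\|F_J(z)\|/\mu$. By (1) and (2),
$$|q_l(z)\phi(z)|\le\frac{D\eta}{2}\|z\|^{D+2}.\tag{3}$$

*Dividing by $\phi$.* Write an arbitrary unit vector as $z=\alpha z_0+\beta w$, where $w$ is a unit vector orthogonal to $z_0$. Put $\rho=\sqrt{2/D}$. By (3), Lemma 2 applies with
$$g(t)=q_l(z_0+\rho tw),\qquad h(t)=\phi(z_0+\rho tw),\qquad L=\frac{D\eta}2(1+\rho^2)^{D/2+1}.$$
Since $q_l$ is a homogeneous quadratic,
$$|q_l(z)|=\Big|g_0\alpha^2+\frac{g_1\alpha\beta}{\rho}+\frac{g_2\beta^2}{\rho^2}\Big|\le L\Big(|\alpha|+\frac{|\beta|}\rho\Big)^2\le L(1+\rho^{-2}).$$
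Maximizing over $z$ gives
$$\|\Delta_l\|\le D\eta\Big(1+\frac2D\Big)^{D/2}\Big(1+\frac2D\Big)\Big(1+\frac D2\Big)\le\frac e2(D+2)^2\eta\le K\eta.\qquad∎$$

**Theorem 2:** For any $n\times n$ complex matrices $A_1,\dots,A_p$, there is a set $S$ with $|S|\le2n-2$ such that, for every choice of $B_1,\dots,B_p$,
$$\operatorname{err}\le3(2n+1)^2\max_l\operatorname{err}(S\cup\{l\})\le3(2n+1)^2\operatorname{err}_{2n-1}.$$

**Proof:** Take $S$ from part 2 of Lemma 3. Put $\varepsilon=\max_l\operatorname{err}(S\cup\{l\})$, and let $U_l$ match the pairs in $S\cup\{l\}$ within $\varepsilon$. We show that $U=U_1$ serves for all pairs.

Fix $l$ and put $X=U_l^*U$. For every $k$,
$$\|XA_k-A_kX\|=\|UA_kU^*-U_lA_kU_l^*\|.$$
For $k\in S$ this is at most $2\varepsilon$. By Lemma 3, it is at most $2K\varepsilon$ for $k=l$. Hence $\|UA_lU^*-B_l\|\le(2K+1)\varepsilon$. Finally, $2K+1=e(2n+1)^2+1\le3(2n+1)^2$. ∎

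### 2.5 The S.U.Eq problem

**Theorem 3:** For any $m\times n$ complex matrices $A_1,\dots,A_p$, there is a set $S$ with $|S|\le m+n-1$ such that, for every choice of $B_1,\dots,B_p$, the S.U.Eq errors satisfy
$$\operatorname{err}\le3(m+n+1)^2\max_l\operatorname{err}(S\cup\{l\})\le3(m+n+1)^2\operatorname{err}_{m+n}.$$

**Proof:** Take $S$ from part 1 of Lemma 3, and let $(U_l,V_l)$ be optimal for $S\cup\{l\}$. With $X=U_l^*U_1$ and $Y=V_l^*V_1$, we have
$$\|XA_k-A_kY\|=\|U_1A_kV_1^*-U_lA_kV_l^*\|.$$
The rest of the proof of Theorem 2 applies unchanged. ∎

## 3 Computational Complexity

Lemma 3 uses a global maximum. A local search finds a set of the same size, at the cost of a larger constant. As in [3], we count operations in exact arithmetic. We allow square roots, comparisons and roots of unity. Put $N=m+n$.

**Theorem 4:** Let the entries of the $A_l$ be Gaussian integers of modulus at most $2^b$, $b\ge 0$. A randomized algorithm using $O(pN^8(b+\log N))$ operations returns, with probability at least $1/2$, a set $S$ as in either part of Lemma 3, with $K$ replaced by $5N^4$.

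**Proof:** We keep the notation of Lemma 3 and assume $D\ge1$. Put $\nu(J,z)=\|F_J(z)\|/\|z\|^D$.

Choose $z_0$ uniformly from $\{1,\dots,2N\}^N$. By the Schwartz–Zippel lemma, the $v_l(z_0)$ have rank $D$ with probability at least $1/2$. Assume they do, and take an admissible basis $J$. The coordinates of $F_J(z_0)$ are Gaussian integers, so $\nu(J,z_0)\ge(2N^{3/2})^{-D}$. We always have $\nu\le(N2^b)^D$.

In each round, normalize $z_0$ and examine the candidates
$$\Big(J-k+l,\ \ z_0+\frac tN(e_i,f_j)\Big),\qquad k\in S,\quad l\notin J,\quad t^{N+2}=1,$$
where $e_i$ and $f_j$ run over the standard bases of $\mathbb C^m$ and $\mathbb C^n$. If a candidate more than doubles $\nu$, move to it. Otherwise stop. There are $O(N(b+\log N))$ rounds. Each examines $O(pN^4)$ candidates, and each candidate needs one Gram determinant, costing $O(N^3)$.

At termination, define $\phi$ from the final $(J,z_0)$, with $\mu=\nu(J,z_0)$. At every examined point $z$, inequality (2) gives
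$$|q_l(z)\phi(z)|\le D\eta\|z\|^{D+2}\le N\eta(1+\sqrt2/N)^{N+1}\le9N\eta.$$
For fixed $i,j$, the product $q_l\phi$ has degree at most $N+1$ in $t$. Its mean square on the unit circle therefore equals its mean square on the $(N+2)$-th roots of unity.

The coefficient of $t^2$ in $q_l$ is $(\Delta_l)_{ij}/N^2$. Lemma 2 gives $|(\Delta_l)_{ij}|\le9N^3\eta$, so $\|\Delta_l\|\le9\sqrt{mn}\,N^3\eta\le5N^4\eta$. ∎

## 4 Numerical Stability and Accuracy

### 4.1 Fewer pairs do not give a linear error bound

The examples hide each light edge of a cycle beside a heavy matrix. Unless the heavy matrix is also supplied separately, a small rotation can reverse the sign of the edge.

**Theorem 5:** Let $0<\delta\le1$.

1. For $n\ge2$, there are $2n-1$ pairs of real symmetric $n\times n$ matrices whose S.U.S errors satisfy $\operatorname{err}\ge\delta/(2n)$ and $\operatorname{err}_{2n-2}\le4\delta^2$.
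2. For $m,n\ge1$, there are $m+n$ pairs of real $m\times n$ matrices whose S.U.Eq errors satisfy $\operatorname{err}\ge\delta/(m+n)$ and $\operatorname{err}_{m+n-1}\le2\delta^2$.

Hence the stable Helly numbers are exactly $2n-1$ and $m+n$.

**Proof:** *Part 1.* For $j<n$, put $P_j=E_{11}+\dots+E_{jj}$ and $G_j=E_{j,j+1}+E_{j+1,j}$. Put $G_n=E_{1n}+E_{n1}$. Take the pairs
$$(P_j,P_j),\quad(P_j+\delta G_j,\ P_j+\delta G_j)\quad(j<n),\qquad(\delta G_n,-\delta G_n).$$

Suppose $U$ matches all of them within $\varepsilon$. It then takes $G_j$ to within $2\varepsilon/\delta$ of $G_j$ for $j<n$, and $G_n$ to within $\varepsilon/\delta$ of $-G_n$. Now $G_nG_{n-1}\cdots G_1P_1=E_{11}$, and each factor has norm $1$. Replacing the factors one at a time gives
$$1\le\|UE_{11}U^*+E_{11}\|\le\varepsilon+(2n-1)\varepsilon/\delta\le2n\varepsilon/\delta.$$

Next omit one pair.

- If it is the last pair, $U=I$ matches the rest exactly.
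- If it is the pair with $P_j+\delta G_j$, take $Z_j=2P_j-I$. Conjugation by $Z_j$ fixes every $P_i$, negates $G_j$ and $G_n$, and fixes the other $G_i$. The match is exact.
- If it is $(P_j,P_j)$, take $RZ_j$, where $R$ is the rotation of the coordinate plane $(j,j+1)$ that conjugates $P_j-\delta G_j$ to $P_j+\delta G_j$. Its angle is $\arctan2\delta$, so $\|R-I\|\le2\delta$. It commutes with $P_i$ for $i\ne j$, and moves each $\delta G_i$ by at most $4\delta^2$.

*Part 2.* By transposition, assume $m\le n$. The matrices $E_{ii}$ for $i\le m$, $E_{i,i+1}$ for $i<m$, and $E_{m1}$ form a cycle of $2m$ edges in the bi-graph of rows and columns. For $m=1$ this is a double edge.

Put $H=\sum_{j>m}E_{1j}$. The $A_l$ are the $E_{1j}$ for $j>m$, the matrix $H+\delta E_{11}$, and $\delta$ times each of the other $2m-1$ edges. The $B_l$ are the same, except that the closing edge $\delta E_{m1}$ is negated.

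A match within $\varepsilon$ has error at most $(n-m+1)\varepsilon/\delta$ on the edge $E_{11}$, and at most $\varepsilon/\delta$ on each other edge. The product
$$(E_{12}E_{22}^*)(E_{23}E_{33}^*)\cdots(E_{m1}E_{11}^*)$$
is a rank-one projection and changes sign on the $B$ side. As in part 1, this gives $1\le(m+n)\varepsilon/\delta$.

Diagonal sign matrices can negate any two edges of the cycle while fixing the other edges and every $E_{1j}$ with $j>m$. So omitting any of the $2m$ cycle pairs allows an exact match.

If instead $E_{1j}$ with $j>m$ is omitted, first negate the closing edge and $E_{11}$. Then rotate columns $1$ and $j$ through the angle $2\arctan\delta$, taking $H-\delta E_{11}$ back to $H+\delta E_{11}$. Of the remaining matrices, only the closing edge moves, and by at most $2\delta^2$.

Letting $\delta\to0$ and using Theorems 2 and 3 gives the last assertion. ∎

When $m=n$, every proper subcollection in part 2 is matched exactly. So the Helly number of S.U.Eq for square matrices is $2n$.

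### 4.2 The exact criterion can be exponentially inaccurate

The next example has matrices of bounded norm and no small parameter. The case $j=2$ concerns the criterion of Theorem 1.

**Theorem 6:** Let $n=js$ with $j,s\ge2$. There are $n+j$ pairs of real positive semidefinite $n\times n$ matrices, of rank one and norm at most $7/3$, whose S.U.S errors satisfy
$$\operatorname{err}\ge\frac1{10n},\qquad\operatorname{err}_{n+j-1}\le13\cdot2^{-s/2}.$$

**Proof:** Divide the standard basis into segments $e^a_1,\dots,e^a_s$, with $a$ taken modulo $j$. Put $w^a=\sum_{i=1}^s(-\tfrac12)^{i-1}e^a_i$ and
$$u^a_0=e^a_1,\qquad u^a_i=\tfrac12e^a_i+e^a_{i+1}\quad(0<i<s),\qquad u^a_s=e^a_s+w^{a+1}.$$
Call $u^a_s$ a *link*. The squared lengths of all these vectors lie in $[1,7/3]$. The $A_l$ are the matrices $uu^T$. The $B_l$ are formed in the same way after *twisting* one link to $e^a_s-w^{a+1}$. Changing the signs of whole segments moves the twist to any other link.

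List the vectors cyclically as $u_l$, and those on the $B$ side as $u'_l$. Consecutive inner products are $1/2$ or $1$, and exactly one changes sign on the $B$ side.

If $U$ matches all pairs within $\varepsilon$, there are phases $c_l$ with $\|Uu_l-c_lu'_l\|\le\sqrt2\,\varepsilon$. Consecutive inner products of the $c_lu'_l$ therefore differ from those of the $u_l$ by at most $5\varepsilon$. The $n+j$ ratios of corresponding inner products have modulus $1$, lie within $10\varepsilon$ of $1$, and have product $-1$. Hence $2\le10(n+j)\varepsilon\le20n\varepsilon$.

If a link is omitted, moving the twist to it gives an exact match. Suppose $u^a_i$ is omitted, where $0\le i<s$. Move the twist to the link $u_s^{a-1}$. We need an orthogonal map of segment $a$ that preserves its remaining non-link vectors up to sign, nearly negates $w^a$, and nearly fixes $e^a_s$.

Let $w'$ be the part of $w^a$ in coordinates $i+1,\dots,s$. It is orthogonal to all the remaining non-link vectors, and $2^{-i}\le\|w'\|\le2^{1-i}$. Both of the following reflections preserve those vectors up to sign.

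- Negating the span of $e^a_1,\dots,e^a_i$ fixes $e^a_s$, and negates $w^a$ with error $2\|w'\|\le4\cdot2^{-i}$.
- Negating the span of $e^a_1,\dots,e^a_i,w'$ negates $w^a$, and moves $e^a_s$ by $2\cdot2^{1-s}/\|w'\|\le4\cdot2^{i-s}$.

One of the two errors is at most $4\cdot2^{-s/2}$. Passing from vectors to rank-one matrices multiplies it by at most $2\sqrt{7/3}$. ∎

## 5 Conclusion

For $n\ge2$, a collection of $n\times n$ pairs that is not S.U.S contains an obstruction with at most $n+1$ pairs. Measuring the size of the obstruction, up to a factor depending only on $n$, takes $2n-1$ pairs, and the factor is then $O(n^2)$. Both numbers are sharp, and they differ for every $n\ge3$. For S.U.Eq the stable Helly number is $m+n$.

We have not determined the best constant in Theorem 2, the best non-linear error bound for subcollections of between $n+1$ and $2n-2$ pairs, or the exact Helly number of S.U.Eq when $m\ne n$.
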